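# Average Case Zero Finding for Smooth Gaussian Systems with a Fixed Number of Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately $d$ equations in $d$ unknowns can be solved on the average if the number $n$ of function evaluations is fixed in advance. The system is drawn from a Gaussian measure and conditioned to have a zero in a cube. We assume that polynomials of degree $N$ approximate the paths with error $\exp(-c\,\psi(N))$, where $\psi(N)=N^\gamma(\log eN)^\beta$, and that the measure is nondegenerate at the same rate. For fixed $d$, the minimal average error is then $\exp(-\Theta(n\,\psi(n^{1/d})))$. It is attained by a hybrid elimination-Newton method. For independent components with squared exponential covariance, the error is $\exp(-\Theta(n^{1+1/d}\log n))$.

Thus a non-adaptive stopping rule requires a fractional power of $\log(1/\varepsilon)$ evaluations, while an adaptive one reaches the residual $\varepsilon$ with $O(\log\log(1/\varepsilon))$ evaluations on the average. For one analytic equation the minimal error becomes $\exp(-\Theta(n^3))$ if opposite signs at the endpoints are prescribed. It is at most $\exp(-\exp(c\sqrt n))$ if values of opposite sign are prescribed there.

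2020 Math. Subject Classification: 65H10, 65Y20, 60G15

Key words: zero finding, nonlinear systems, average case complexity, stopping rules, Gaussian measures, widths

## 1. Introduction

A method for nonlinear equations may be judged by its local order, by its worst case cost, or by its average cost. Much is known about local orders, see Traub (1964) and Colbrook (2026), but they do not bound the error after a given number of steps.

Worst case results do give such bounds, and they are pessimistic. Bisection cannot be improved for smooth functions with a sign change, see Sikorski (1982). Lipschitz systems require a power of $1/\varepsilon$ evaluations, see Hirsch, Papadimitriou, and Vavasis (1989), Chen and Deng (2008), and Chen and Teng (2007).

Novak, Ritter, and Woźniakowski (1995) showed that the average case is very different. For one equation and the conditional $r$-folded Wiener measure, a hybrid secant-bisection method needs about $\log\log(1/\varepsilon)$ evaluations on the average, and this order is optimal. Their method must be allowed to run longer on hard functions. If the number $n$ of evaluations is fixed, then the average error decays only geometrically, see Novak and Ritter (1992) and Ritter (1994). For many linear problems no such gap exists, see Wasilkowski (1986).

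Two questions remain. The geometric lower bound concerns paths that are rough at every scale. Is the power of adaptive stopping a property of zero finding, or only of finite smoothness? And what can be achieved with a fixed budget for a system of equations, where no bracket is available?

We answer both questions, in every dimension, for a large class of Gaussian measures with infinitely smooth paths. Neither stationarity nor independence of the equations is assumed. Suppose that $n$ values determine the whole function up to an error $r_n$. We show that the minimal average error for finding a zero, given that there is one, is $r_n^{\Theta(n)}$. Hence an adaptive choice of the knots raises the error to the $n$-th power. Nevertheless, the gain from adaptive stopping remains exponential, even for entire functions.

For one analytic equation the answer depends strongly on what is known at the boundary. If a zero is merely known to exist, then the budget for the error $\varepsilon$ is $(\log(1/\varepsilon))^{1/2}$, up to a power of $\log\log(1/\varepsilon)$. A known sign change reduces it to the order $(\log(1/\varepsilon))^{1/3}$. Prescribed boundary values, as in the work of Novak, Ritter, and Woźniakowski, reduce it to $O((\log\log(1/\varepsilon))^2)$.

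The main new tool is Lemma 3.1. It says that, on an arbitrary subset of the cube, the accuracy with which polynomials can be recovered is squared when the number of functionals is multiplied by a constant. This is a metric analogue of the fact that squaring an ideal multiplies its colength by a bounded factor, compare Lech (1960).

Several other ingredients are known.

- Repeated elimination of the region where no solution can lie was used for Gaussian optimization by de Freitas, Smola, and Zoghi (2012).
- Our knots are chosen by a regularized form of the greedy rule of De Marchi, Schaback, and Wendland (2005), and they are counted by a determinant, as in Srinivas, Krause, Kakade, and Seeger (2010).
- The lower bounds use the relation between entropy and small balls, see Kuelbs and Li (1993), and, for sign changes, an adversary in the spirit of Sikorski (1982).

The exponent $n^2\log n$ also governs the overcrowding of zeros of the Gaussian entire function, see Krishnapur (2006).

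We count function evaluations only, and our constants depend on the dimension.

## 2. Problem formulation and main results

Let $D=[-1,1]^d$. We write $|\cdot|$ for the Euclidean norm and its operator norm, $\sigma_{\min}$ for the least singular value, and $\|\cdot\|_\infty$ for the supremum norm on $D$. Let $\Pi_N$ be the space of real polynomials of degree at most $N$ in each variable. By $\|\cdot\|_2$ we denote the $L_2$-norm for the product of the arcsine distributions. Expansion in Chebyshev polynomials gives

$$\|p\|_2\le\|p\|_\infty\le(2N+1)^{d/2}\|p\|_2 \tag{2.1}$$

for $p\in\Pi_N$, and also for maps $p\in\Pi_N^d$. Let $E_N(f)$ be the distance from $f\in C(D,\mathbb R^d)$ to $\Pi_N^d$ in the supremum norm.

Fix $\gamma>0$ and $\beta\ge0$, and put
$$\psi(N)=N^\gamma(\log eN)^\beta,\qquad N\ge1.$$
Let $P$ be a centered Gaussian measure on $C(D,\mathbb R^d)$ with Cameron-Martin space $H$. Throughout the paper we assume that there are $a,b>0$ such that, for all large $N$,

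$$\int E_N(f)\,dP(f)\le e^{-a\psi(N)}, \tag{P1}$$

$$\Pi_N^d\subset H\quad\text{and}\quad\|p\|_H\le e^{b\psi(N)}\|p\|_\infty\quad\text{for } p\in\Pi_N^d. \tag{P2}$$

By (P1) and Markov's inequality for derivatives of polynomials, almost all paths belong to $C^\infty$. Condition (P2) is a nondegeneracy condition at the same rate.

In the following examples the $d$ components of $f$ are independent copies of the given series, and the $\xi_\alpha$, $\alpha\in\mathbb N_0^d$, are independent standard normal variables.

i) The series $\sum\xi_\alpha x^\alpha/\sqrt{\alpha!}$ has $\gamma=\beta=1$. Multiplication by $e^{-|x|^2/2}$ gives the stationary field with covariance $e^{-|x-y|^2/2}$. This changes neither the zeros nor the order of the residuals, so our results apply to that field.

ii) The series $\sum\xi_\alpha t^{\alpha_1+\dots+\alpha_d}x^\alpha$ with $0<t<1$ has $\gamma=1$ and $\beta=0$.

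iii) The Chebyshev series $\sum\xi_\alpha e^{-\psi(1+\max_i\alpha_i)}T_\alpha(x)$ realizes any given $\psi$. For $\gamma<1$ it has Gevrey smoothness.

In each case (P1) follows by truncation. Condition (P2) follows from (2.1) and the fact that the monomial coefficients of $p\in\Pi_N$ are at most $C^N\|p\|_\infty$.

A method $S_n$ with a *non-adaptive stopping rule* evaluates $f$ at knots $x_1,\dots,x_n\in D$ and returns a point $S_n(f)\in D$. Each knot, and the output, is a Borel function of the values computed before. With an *adaptive stopping rule*, the number of knots may depend on these values as well. The errors in the root sense and in the residual sense are
$$\Delta^{\rm ro}(S_n,f)=\operatorname{dist}(S_n(f),f^{-1}(0)),\qquad \Delta^{\rm re}(S_n,f)=|f(S_n(f))|.$$
Statements about $\Delta$ hold for both. For a probability measure $\mu$ on functions that have a zero, let
$$e_n(\mu)=\inf_{S_n}\int\Delta(S_n,f)\,d\mu(f).$$

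Let $F$ be the set of all $f$ with a zero in $D$, and let $P_F=P(\cdot\mid F)$. The identity map lies in $H$ and in the interior of $F$, so $P(F)>0$.

**Theorem A** *Let $d\ge1$ and assume (P1) and (P2). There is a constant $c>0$ such that, for all large $n$,*
$$e_n(P_F)\le\exp\big(-c\,n\,\psi(n^{1/d})\big).$$

**Theorem B** *Under the same assumptions there is a constant $C$ such that, for all large $n$,*
$$e_n(P_F)\ge\exp\big(-C\,n\,\psi(n^{1/d})\big).$$
*This bound also holds for methods that use any $dn$ adaptively chosen continuous linear functionals on a space $C^k(D,\mathbb R^d)$.*

**Corollary** *Assume (P1) and (P2). With a non-adaptive stopping rule, the number of evaluations needed for the average error $\varepsilon$ under $P_F$ is of exact order*
$$\left(\frac{\log(1/\varepsilon)}{(\log\log(1/\varepsilon))^\beta}\right)^{d/(d+\gamma)}.$$
*With an adaptive stopping rule, a residual of at most $\varepsilon$ is reached almost surely with $O(\log\log(1/\varepsilon))$ evaluations on the average.*

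For $d=1$ we consider two kinds of boundary conditions. Let $P_\pm$ be $P$ conditioned on $f(-1)<0<f(1)$. For $a_0<0<b_0$, let $P_0$ be the Gaussian measure obtained by conditioning $P$ on $f(-1)=a_0$ and $f(1)=b_0$. Both are well defined by (P2).

**Theorem C** *Let $d=1$ and assume (P1) and (P2) with $\gamma=1$. There are constants $c,C>0$ such that, for all large $n$,*
$$\exp(-Cn^3)\le e_n(P_\pm)\le\exp(-cn^3).$$

**Theorem D** *Under the assumptions of Theorem C there is a constant $c>0$ such that, for all large $n$,*
$$e_n(P_0)\le\exp(-\exp(c\sqrt n)).$$

We do not claim that Theorem D is sharp. For $d\ge2$, the upper bound of Theorem A passes to every subset of $F$ of positive measure, for instance to the class given by the Poincaré-Miranda sign conditions. We leave open the exact order for that class.

In the proofs, $c$, $C$, and the constants in $O(\cdot)$ depend only on $d$, $P$, $\psi$, and the boundary values. They may change from line to line.

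## 3. A hybrid method and proof of the upper bounds

We begin with the idea. We approximate $f$, discard all points where the approximation is too large for a zero, and repeat this on the remaining set with the square of the previous accuracy. We want to show that an expensive repetition is very unlikely, because it forces $f$ to be small at many points. There are three obstacles.

(a) The remaining set has no useful shape. It may be close to a variety of any dimension, and such events are too likely to be ignored.

(b) The cost depends on the size of this set at the *next* accuracy, whereas $f$ is known to be small only at the *present* one.

(c) Small values at separate points need not be unlikely, since a square system has zeros with positive probability.

Lemma 3.1 removes (a) and (b). To remove (c), we switch to Newton's method as soon as a knot is close to a well conditioned zero.

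The method depends on a large number $K$, an accuracy $\varepsilon\le1/10$, and a starting set $Z_0$. This set is $D$ or, for $d=1$, a compact interval which may depend measurably on $f$. For $j\ge0$ put
$$K_j=2^jK,\qquad\rho_j=e^{-K_j},\qquad N_j=\min\{N\in\mathbb N: a\psi(N)\ge6K_j\}.$$
When we discuss phase $j$, we write $\rho=\rho_j$. For a finite set $X\subset D$ and $p\in\Pi_{N_j}$ let
$$A_X(p)=\rho^8\|p\|_2^2+\sum_{x\in X}p(x)^2,\qquad \Lambda_X(x)=\max_{p\ne0}\frac{p(x)^2}{A_X(p)}.$$
Let $\mathrm{FIT}_j(X)$ be the minimizer of
$$\rho^8\|p\|_2^2+\sum_{x\in X}|p(x)-f(x)|^2,\qquad p\in\Pi^d_{N_j}. \tag{3.1}$$

Let $B(x,h)$ be the forward difference approximation to the Jacobian $f'(x)$ with step $h$. The condition $\mathrm{TEST}_j(x)$ is
$$\operatorname{dist}(x,\partial D)\ge\rho^{1/4}\quad\text{and}\quad\sigma_{\min}(B(x,\rho^{1/2}))\ge\rho^{1/4}.$$
It costs at most $d$ further evaluations. The procedure $\mathrm{NEWTON}_j(x)$ starts from $z_0=x$ and $h_0=\rho^{2/3}$, computes
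$$z_{i+1}=z_i-B(z_i,h_i)^{-1}f(z_i),\qquad h_{i+1}=h_i^{3/2},$$
and returns $z_i$ as soon as $h_i\le\varepsilon^2$. The hybrid method is the following.

```
for j := 0, 1, 2, ... do
    if Z_j is empty then return "no zero in Z_0" fi;
    X := empty set;
    while max { Λ_X(x) : x in Z_j } > ρ_j^(-2) do
        x := the lexicographically first maximizer;
        evaluate f(x);  X := X ∪ {x};
        if j ≥ 1 and TEST_j(x) then return NEWTON_j(x) fi;
    od;
    p_j := FIT_j(X);
    Z_{j+1} := { x in Z_j : |p_j(x)| ≤ ρ_j^2 / 2 };
od
```

If a Newton step is undefined or leaves $D$, the method returns the origin. Every step is a semialgebraic, and hence Borel, function of the data.

For a measurable seminorm $q$ that is finite almost surely, we have the Gaussian tail bound
$$P\Big(q(f)>t\int q\,dP\Big)\le Ce^{-ct^2},\qquad t\ge0, \tag{3.2}$$
see Ledoux and Talagrand (1991, Section 3.1). Let $\|f\|_{C^2}$ be the maximum of $\|f\|_\infty$, $\|f'\|_\infty$, and the Lipschitz constant of $f'$. Put $R=e^{\sqrt K}$ and
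$$G_K=\{f:\ \|f\|_{C^2}\le R,\ \ E_{N_j}(f)\le\rho_j^5\ \text{ for all } j\ge0\}.$$
From (P1) and (3.2) we get, for large $K$,
$$P(G_K)\ge1-\exp(-e^{\sqrt K}). \tag{3.3}$$
Since $N_j=O(K_j^{1/\gamma})$, any fixed $C$ and $\theta>0$ satisfy
$$(CRN_j)^C\le\rho_j^{-\theta}\qquad\text{for all } j\ge0 \tag{3.4}$$
once $K$ is large. We always assume that $K$ is large, and we use (3.4) freely.

For a nonempty set $Y\subset D$ define the width
$$w(r,N,Y)=\min_W\ \sup\{|p(x)|:\ p\in W,\ \|p\|_2\le1,\ x\in Y\},$$
where $W$ runs through the subspaces of $\Pi_N$ of codimension at most $r$. This quantity is nondecreasing in $N$ and in $Y$.

**Lemma 3.1** *Let $c_1=8\cdot256^d$. For every nonempty $Y\subset D$ and all integers $r\ge0$ and $N\ge1$,*
$$w(c_1r,2N,Y)\le(2N+1)^{4d+1}\,w(r,N,Y)^2.$$

Proof: Let $W$ attain $\omega=w(r,N,Y)$. We first pass to the space $\mathcal T_N$ of complex trigonometric polynomials in $t\in\mathbb R^d$ with frequencies in $\{-N,\dots,N\}^d$. Here $\|\cdot\|_2$ is the normalized $L_2$-norm on the torus. Write $\cos t=(\cos t_1,\dots,\cos t_d)$ and $\Sigma=\{t:\cos t\in Y\}$.

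Every $g\in\mathcal T_N$ has the form
$$g(t)=\sum_{I\subset\{1,\dots,d\}}p_I(\cos t)\prod_{i\in I}\sin t_i,$$
where $p_I\in\Pi_N+\mathrm i\,\Pi_N$ depends linearly on $g$. From $|\sin ls/\sin s|\le|l|$ we get $\|p_I\|_2\le N^d(2N+1)^{d/2}\|g\|_2$. Let $V$ consist of those $g$ for which all $p_I$ lie in $W+\mathrm iW$. Then $V$ has complex codimension at most $2^dr$, and
$$|g(t)|\le(2N+1)^{3d/2}\,\omega\,\|g\|_2,\qquad g\in V,\ t\in\Sigma. \tag{3.5}$$

Next we introduce the Fejér weights $u(l)=\prod_i(N+1-|l_i|)_+$ on $\mathbb Z^d$ and their convolution $v=u*u$. We claim that
$$\sum_{m:\,u(m)>0}\frac{u(l)u(m)}{v(l+m)}\le128^d\qquad\text{if } u(l)>0. \tag{3.6}$$
The sum factorizes, so let $d=1$. For $|k|\le2N$ put $s=2N+2-|k|\ge2$. At least $s/4$ integers $l'$ satisfy $|l'-k/2|\le s/4$, and for each of them $u(l')\ge s/4$ and $u(k-l')\ge s/4$. Thus $v(k)\ge s^3/64$. For $k=l+m$ we have $s\ge u(l)+u(m)$. Since $u$ takes each positive value at most twice, the sum in (3.6) is at most
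$$128\,u(l)\sum_{i\ge1}(u(l)+i)^{-2}\le128.$$

Equip $\mathcal T_N$ and $\mathcal T_{2N}$ with the Hilbert norms
$$\|g\|_u^2=\sum_l|\hat g(l)|^2/u(l),\qquad\|g\|_v^2=\sum_k|\hat g(k)|^2/v(k),$$
respectively. Let $\phi_l$ and $\phi'_k$ be the exponentials, normalized in these norms. Multiplication defines a linear map $M:\mathcal T_N\otimes\mathcal T_N\to\mathcal T_{2N}$ with
$$M(\phi_l\otimes\phi_m)=\Big(\frac{u(l)u(m)}{v(l+m)}\Big)^{1/2}\phi'_{l+m}.$$
Hence $MM^*=I$. Moreover, (3.6) gives
$$\sum_m\|M(g\otimes\phi_m)\|_v^2\le128^d\|g\|_u^2,\qquad g\in\mathcal T_N. \tag{3.7}$$

Let $Q$ be the orthogonal projection onto $V$ for the norm $\|\cdot\|_u$, and put $T=M(Q\otimes Q)M^*$. We have
$$0\le I-Q\otimes Q\le(I-Q)\otimes I+I\otimes(I-Q).$$
Therefore $I-T\ge0$. Applying (3.7) to an orthonormal basis of $V^\perp$, we find
$$\operatorname{tr}(I-T)\le2\cdot128^d\cdot2^dr.$$
So at most $4\cdot256^dr$ eigenvalues of $T$ are smaller than $1/2$. Let $V'$ be the span of the eigenvectors for the remaining eigenvalues.

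For $g\in V'$ put $\tilde g=(Q\otimes Q)M^*T^{-1}g$, where $T$ is inverted on $V'$. Then $\tilde g\in V\otimes V$, $M\tilde g=g$, and
$$\|\tilde g\|^2=\langle T^{-1}g,g\rangle_v\le2\|g\|_v^2\le2\|g\|_2^2.$$
Let $t\in\Sigma$. By (3.5) and $\|\cdot\|_2\le(N+1)^{d/2}\|\cdot\|_u$, evaluation at $t$ has norm at most $(2N+1)^{2d}\omega$ on $(V,\|\cdot\|_u)$. Its tensor square maps $\tilde g$ to $g(t)$. Hence
$$|g(t)|\le\sqrt2\,(2N+1)^{4d}\omega^2\|g\|_2,\qquad g\in V',\ t\in\Sigma.$$
The map $p\mapsto p(\cos t)$ preserves $\|\cdot\|_2$, and the polynomials $p\in\Pi_{2N}$ with $p(\cos t)\in V'$ form a subspace of real codimension at most $c_1r$. This proves the lemma. $\square$

The widths control the number of knots in a phase. Here and below, the auxiliary points used in the tests are not counted as knots.

**Lemma 3.2** *Let $X$ consist of the first $m$ knots of phase $j$. If $w(r,N_j,X)\le\rho^4$, then $m\le5r$. In particular, phase $j$ has at most $5(N_j+1)^d$ knots.*

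Proof: Regard $A_X$ as an operator on $(\Pi_{N_j},\|\cdot\|_2)$. When a knot $x$ is added to the current set $X'$, the determinant is multiplied by $1+\Lambda_{X'}(x)>\rho^{-2}$. Thus the operator $G=\rho^{-8}A_X-I\ge0$ satisfies $\det(I+G)\ge\rho^{-2m}$.

Let $W$ attain the width, and let $r'\le r$ be its codimension. The compression of $G$ to $W$ has trace at most $m$. By (2.1) and (3.4), its compression to $W^\perp$ has trace at most $m\rho^{-9}$. The inequality of Fischer and that of the arithmetic and geometric means give
$$\det(I+G)\le e^m(1+m\rho^{-9}/r')^{r'}\le e^{2m}\rho^{-9r},$$
where the middle power is $1$ if $r'=0$. Hence $(2K_j-2)m\le9K_jr$, and $m\le5r$ for $K\ge10$. For the last assertion take $W=\{0\}$. $\square$

We call $x\in D$ *singular in phase $j$* if $|f(x)|\le\rho$ and, in addition,
$$\operatorname{dist}(x,\partial D)<\rho^{1/4}\quad\text{or}\quad\sigma_{\min}(f'(x))\le2\rho^{1/4}.$$

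**Lemma 3.3** *Let $f\in G_K$.*

i) *Every set $Z_j$ with $j\ge1$ that is computed contains all zeros of $f$ in $Z_0$, and $|f|\le\rho_j$ on $Z_j$.*

ii) *A knot of phase $j\ge1$ that fails the test is singular in phase $j$.*

iii) *If a knot passes the test, then $\mathrm{NEWTON}_j$ uses $O(\log\log(1/\varepsilon))$ evaluations and returns a point with both errors at most $\varepsilon$.*

Proof: Suppose that phase $j$ is completed with the knots $X$. Choose $p^*\in\Pi_{N_j}^d$ with $\|f-p^*\|_\infty\le\rho^5$. The value of (3.1) at $p^*$ is at most $4R^2\rho^8+\#X\cdot\rho^{10}\le5R^2\rho^8$. It exceeds the minimal value by the sum of $A_X$ over the components of $p^*-p_j$. Since $\Lambda_X\le\rho^{-2}$ on $Z_j$, we obtain
$$|f-p_j|\le\rho^5+3R\rho^3\le\rho^2/2\qquad\text{on } Z_j.$$
As $\rho_{j+1}=\rho^2$, this gives i) by induction.

Part ii) follows from i) and the estimate $|B(x,h)-f'(x)|\le\sqrt d\,Rh$.

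Now let $x$ pass the test, and put $B=B(x,\rho^{1/2})$. The ball $U$ of radius $\rho^{1/2}$ about $x$ lies in $D$, and $|f'-B|\le\rho^{1/4}/2$ on $U$. Hence $z\mapsto z-B^{-1}f(z)$ has Lipschitz constant at most $1/2$ on $U$, and it moves $x$ by at most $\rho^{3/4}$. So $f$ has a zero $z^*$ with $|z^*-x|\le2\rho^{3/4}\le h_0$.

Assume that $|z_i-z^*|\le h_i$. Then the points used in the next step lie in $U$, and $\sigma_{\min}(B(z_i,h_i))\ge\rho^{1/4}/4$. Consequently,
$$|z_{i+1}-z^*|\le4\rho^{-1/4}(\sqrt d+1)Rh_i^2\le h_i^{3/2}=h_{i+1},$$
because $h_i^{1/2}\le\rho^{1/3}$. Thus both errors of $z_i$ are at most $Rh_i\le h_i^{1/2}$ for every $i$, and iii) follows. $\square$

Put
$$\theta=\frac1{16\,(b+4)(d+d^2)}.$$
For large $K$ we have $\psi(N_j)\le7K_j/a$. Also $\psi(tN)\le t^\gamma\psi(N)$ for $1/N\le t\le1$. We can therefore fix an integer $k_0$, independent of $j$ and $K$, such that $2^{k_0}\theta\ge5$ and such that, for large $K$, the degree $N'_j=\lceil N_j/2^{k_0}\rceil$ satisfies
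$$\psi(2N_j'+1)\le\theta K_j. \tag{3.8}$$

We call $(y_1,\dots,y_r)\in D^r$ *independent in phase $j$* if there are $\ell_1,\dots,\ell_r\in\Pi_{N_j'}$ with
$$\ell_i(y_i)=1,\qquad\ell_i(y_\nu)=0\ \text{ for }\nu<i,\qquad\|\ell_i\|_2\le\rho^{-\theta}.$$
This property does not involve $f$. The next lemma shows that a fixed fraction of the knots can be separated at this much coarser accuracy and much lower degree.

**Lemma 3.4** *Let $c_2=5c_1^{k_0}$. Among the first $m$ knots of phase $j$ there is an independent sequence of length at least $m/c_2$.*

Proof: Let $X$ be the set of these knots. Take an independent sequence $y_1,\dots,y_r$ in $X$ that cannot be extended within $X$. Then every $p\in\Pi_{N_j'}$ that vanishes at $y_1,\dots,y_r$ satisfies $|p|\le\rho^\theta\|p\|_2$ on $X$. Thus $w(r,N_j',X)\le\rho^\theta$. Applying Lemma 3.1 $k_0$ times, we get
$$w(c_1^{k_0}r,N_j,X)\le(CN_j)^C\rho^{2^{k_0}\theta}\le\rho^4.$$
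Lemma 3.2 yields $m\le c_2r$. $\square$

Let $m_j(f)$ be the number of knots of phase $j$ that fail the test. We put $m_j(f)=0$ if this phase is not reached.

**Lemma 3.5** *For all $j\ge1$ and all real $m>0$,*
$$P(\{f\in G_K:\ m_j(f)\ge m\})\le\exp(-mK_j/(8c_2)).$$

Proof: Put $r=\lceil m/c_2\rceil$. By Lemmas 3.3 and 3.4, every $f$ in the set under consideration has an independent sequence of $r$ singular points.

First fix an independent sequence $y_1,\dots,y_r$, and consider the jets
$$J_i(f)=(f(y_i),f'(y_i))\in\mathbb R^{d+d^2}.$$
Given a unit vector $\xi=(z,A)$ in this space, put
$$h(x)=\ell_i(x)^2\,\big(z+(A-2z\nabla\ell_i(y_i)^T)(x-y_i)\big).$$
Then $h\in\Pi^d_{2N_j'+1}$, $J_i(h)=\xi$, and $J_\nu(h)=0$ for $\nu<i$. By (2.1), Markov's inequality, and (3.4), we have $\|h\|_\infty\le\rho^{-4\theta}$. Hence $\|h\|_H\le\rho^{-(b+4)\theta}$ by (P2) and (3.8).

The standard deviation of a continuous linear functional on $C^1$ is its norm on $H$. It follows that $\langle\xi,J_i\rangle$, minus any linear function of $J_1,\dots,J_{i-1}$, has standard deviation at least $\rho^{(b+4)\theta}$. The conditional density of $J_i$, given the earlier jets, is therefore at most $\rho^{-(b+4)\theta(d+d^2)}=\rho^{-1/16}$. So the joint density of $(J_1,\dots,J_r)$ is at most $\rho^{-r/16}$.

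Now divide $D$ into $O(\rho^{-d})$ congruent cubes of diameter at most $\rho$. Call a cube *outer* if its distance from $\partial D$ is less than $\rho^{1/4}$. There are $O(\rho^{1/4-d})$ outer cubes. For a cube $Q$, let $\Omega(Q)$ be the set of all $(z,A)$ with $|z|\le2R\rho$ and $|A|\le R$ which, if $Q$ is not outer, also satisfy $\sigma_{\min}(A)\le3\rho^{1/4}$.

If $\sigma_{\min}(A)\le s$, then some column of $A$ is within $\sqrt d\,s$ of the span of the others. Such matrices with $|A|\le R$ thus have volume $O(R^{d^2}s)$. Consequently,
$$\sum_Q\operatorname{vol}\Omega(Q)\le CR^{d+d^2}\rho^{1/4}\le\rho^{3/16}.$$

In each product $Q_1\times\dots\times Q_r$ that contains an independent sequence, fix one such sequence. If $f\in G_K$ has a singular point in every $Q_i$, then its jets at the fixed sequence satisfy $J_i(f)\in\Omega(Q_i)$ for all $i$. Summing over these products, we bound the probability in question by
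$$\rho^{-r/16}\Big(\sum_Q\operatorname{vol}\Omega(Q)\Big)^r\le\rho^{r/8}.\qquad\square$$

We can now bound the tail of the cost.

**Theorem 3.1** *Assume (P1) and (P2). There are constants $c_3,c_4>0$ such that the following holds for all large $K$, all $m\in\mathbb N$, and all $\varepsilon\le1/10$. Outside a set of $P$-measure at most*
$$\exp(-e^{\sqrt K})+\exp(-c_3mK),$$
*the hybrid method uses at most $(d+1)m+c_4\log\log(1/\varepsilon)$ evaluations after phase $0$, and it returns either a point with both errors at most $\varepsilon$ or the true statement that $Z_0$ contains no zero.*

Proof: Put $c_3=1/(24c_2)$. Since $\sum_{j\ge1}2^{-j/2}<3$, the inequality $\sum_{j\ge1}m_j\ge m$ implies $m_j\ge2^{-j/2}m/3$ for some $j$. By Lemma 3.5, the set of $f\in G_K$ for which this happens has measure at most
$$\sum_{j\ge1}\exp(-c_3mK\,2^{j/2})\le\exp(-c_3mK).$$

For all other $f\in G_K$, fewer than $m$ knots fail the test. A phase with $Z_j\ne\emptyset$ has at least one knot, since $\Lambda_\emptyset\ge\rho^{-8}$. Hence, after at most $m$ knots in the phases $j\ge1$, a knot passes the test or a set $Z_j$ is empty. The assertion follows from Lemma 3.3 and (3.3). $\square$

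**Proof of Theorem A.** Take $Z_0=D$ and
$$N=\lfloor(n/15)^{1/d}\rfloor-1,\qquad K=a\psi(N)/6,\qquad m=\Big\lfloor\frac n{3(d+1)}\Big\rfloor,\qquad\varepsilon=e^{-nK}.$$
Then $N_0=N$, and $K$ is of order $\psi(n^{1/d})$. Phase $0$ uses at most $n/3$ evaluations by Lemma 3.2, and $c_4\log\log(1/\varepsilon)=O(\log n)$. We stop after $n$ evaluations and return the origin if no point has been produced.

By Theorem 3.1, the error is at most $e^{-nK}$ for all $f\in F$ outside a set of measure $e^{-cnK}$. On that set the error is at most $2\sqrt d+\|f\|_\infty$. The Cauchy-Schwarz inequality and division by $P(F)$ complete the proof. $\square$

**Proof of the Corollary.** The first assertion follows from Theorems A and B. For the second, keep the given $\varepsilon$ and run the method with the above $K$ and $m$ for $n=n_0,2n_0,4n_0,\dots$, where $n_0$ is a large constant. Abort each run after $n+c_4\log\log(1/\varepsilon)$ evaluations. Evaluate the residual of its output, and stop if it is at most $\varepsilon$. The run with parameter $n$ fails with probability $O(e^{-cn})$, uniformly in $\varepsilon$. Summation gives the claim. $\square$

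**Proof of the upper bound in Theorem C.** Perform $k=\lfloor n/4\rfloor$ bisection steps, and let $Z_0$ be the resulting interval. It has length $2^{1-k}$ and contains a zero. Take $K=n^2/1000$ and $r=\lfloor n/20\rfloor$, so that $N_0=O(n^2)$.

If $p\in\Pi_{N_0}$ vanishes to order $r$ at the midpoint of $Z_0$, then Taylor's formula and Markov's inequality give, for large $n$,
$$|p(x)|\le(N_0^2\,2^{-k})^r(2N_0+1)^{1/2}\|p\|_2\le e^{-4K}\|p\|_2,\qquad x\in Z_0.$$
By Lemma 3.2, phase $0$ has at most $n/4$ knots. Apply Theorem 3.1 with $m=\lfloor n/8\rfloor$ and $\varepsilon=e^{-nK}$, and conclude as for Theorem A. $\square$

**Proof of Theorem D.** Under $P$, the function $f$ is the sum of two independent centered Gaussian terms. One of them vanishes at $\pm1$, and the other is a linear function of the nondegenerate vector $(f(-1),f(1))$. By Jensen's inequality, each term has an expected seminorm at most that of $f$. Conditioning fixes the second term. Hence (3.2) holds for the probability $P_0$ with other constants, and so does (3.3).

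By (P1) and Bernstein's inequality, almost every $f$ extends analytically to a neighborhood of a fixed closed elliptic region $\mathcal E$ with foci $\pm1$, and $\max_{\mathcal E}|f|$ is integrable. Let $L$ be a large integer and $K=L^2$. Outside a set of $P_0$-measure $2\exp(-e^L)$, we have $f\in G_K$ and $|f|\le e^L$ on $\mathcal E$. Consider such an $f$.

Fix a smaller confocal open elliptic region $\mathcal E'$. Let $q$ be the real monic polynomial whose roots are the zeros of $f$ in $\mathcal E'$, with multiplicities. Since $f(1)=b_0$, Jensen's formula gives $1\le\deg q\le CL$. By the maximum principle, $|f/q|\le e^{CL}$ on $\mathcal E$. Moreover, $f/q$ has no zeros in $\mathcal E'$, and $|f(1)/q(1)|\ge e^{-CL}$. Harnack's inequality therefore yields
$$|q|\le e^{CL}|f|\qquad\text{on }[-1,1]. \tag{3.9}$$

We run the phases $0,\dots,L$ with $Z_0=D$ and without tests. Phase $0$ has $O(N_0)=O(L^2)$ knots.

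For the later phases, note that $\|p\|_\infty\le8N^2\|(x-z)p\|_\infty$ for every $z\in\mathbb C$ and every complex polynomial $p$ of degree at most $N$. Indeed, Markov's inequality shows that $|p|\ge\|p\|_\infty/2$ on an interval of length $1/(2N^2)$. Let $j\ge1$, and let $p\in\Pi_{N_j}$ be divisible by $q^5$. Dividing out the linear factors one by one and using (3.9), we obtain
$$|p|\le(e^{CL}\rho_j)^5(8N_j^2)^{CL}\|p\|_\infty\le\rho_j^4\|p\|_2\qquad\text{on } Z_j,$$
because $L\log N_j=O(\sqrt{K_j}\log K_j)$. By Lemma 3.2, phase $j$ has at most $25\deg q=O(L)$ knots.

By Lemma 3.3 i) and (3.9), the set $Z_{L+1}$ contains all zeros of $f$ in $D$, and each of its points is within $s=\exp(-2^L)$ of a root of $q$. Its closed $s$-neighborhood in $D$ thus consists of $O(L)$ intervals of total length $O(Ls)$. Since $f(-1)<0<f(1)$, the function changes sign between the endpoints of one of these intervals. We find it with $O(L)$ evaluations and return its midpoint.

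Both errors are $O(RLs)$, and hence at most $\exp(-2^{L-1})$. Altogether $O(L^2)$ evaluations are used. Take $L=\lfloor c\sqrt n\rfloor$ with a small $c$, stop after $n$ evaluations in any case, and treat the exceptional set as before. $\square$

## 4. Proof of the lower bounds

We first collect four facts about Gaussian measures, see Bogachev (1998) for the general theory.

*Splitting.* Let $N$ be large and $\eta=e^{-2b\psi(N)}$. By (P2) and (2.1), $\eta\|p\|_H\le\|p\|_2$ on $\Pi_N^d$. Expand $f$ in an orthonormal basis of $H$ that begins with a basis of $\Pi_N^d$. The part in $\Pi_N^d$ has covariance at least $\eta^2I$ with respect to $\|\cdot\|_2$. We may therefore write
$$f=g+\eta p, \tag{4.1}$$
where $p$ is a standard Gaussian vector in $(\Pi_N^d,\|\cdot\|_2)$, and $g$ is centered, Gaussian, and independent of $p$.

*Anderson's inequality.* For a symmetric convex Borel set $\mathcal C$ and every $f_0$,
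$$\operatorname{Prob}(g\in\mathcal C)\ge P(\mathcal C)\ge P(f_0+\mathcal C). \tag{4.2}$$

*Adaptive coordinates.* Let $u_1,u_2,\dots$ be orthonormal in $\Pi_N^d$, put $y_i=\langle p,u_i\rangle$, and suppose that $u_i$ is a Borel function of $y_1,\dots,y_{i-1}$. Then the $y_i$ are independent standard normal variables. In particular, if $\bar y_i\in[-2,2]$ is determined by $y_1,\dots,y_{i-1}$ and $0<t\le1$, then
$$\operatorname{Prob}(|y_i-\bar y_i|\le t\mid y_1,\dots,y_{i-1})\ge t/200. \tag{4.3}$$

*Anti-concentration.* Let $\zeta$ be normal with mean $\mu$ and variance $\sigma^2$, where $\max\{|\mu|,\sigma\}>0$. A bound on the density gives
$$\operatorname{Prob}(|\zeta|\le t\max\{|\mu|,\sigma\})\le t,\qquad0\le t\le1/2. \tag{4.4}$$
This is a form of Lemma 4.2 of Novak, Ritter, and Woźniakowski (1995).

For Theorem B we also need a small ball estimate and a polynomial map with a stable zero.

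**Lemma 4.1** *For large $N$,*
$$P(\|f\|_\infty\le e^{-3b\psi(N)})\ge\exp(-CN^d\psi(N)).$$

Proof: Put $s=e^{-3b\psi(N)}$, and fix an integer $k$ with $ak^\gamma\ge6b$. By (P1), the mean of $E_{kN}(f)$ is at most $s^2$. With probability at least $1/2$, the function $f$ is therefore within $s/2$ of a ball of constant radius in $\Pi^d_{kN}$. This set of functions is covered by $(C/s)^{d(kN+1)^d}$ balls of radius $s$. Now use (4.2). $\square$

**Lemma 4.2** *Let $n$ be large, let $k$ be the least integer with $k^d>dn$, and put $N=2k$ and $\tau=N^{-2d-7}$. Every subspace $V\subset\Pi_N^d$ of codimension at most $dn$ contains an element $v$ with $\|v\|_2\le1$ such that every continuous map $\varphi$ with $\|\varphi-v\|_\infty\le2\tau$ has a zero in $D$.*

Proof: Let $z_\nu$ be the $k^d$ points of the tensor grid of the zeros of $T_k$. Their Lagrange polynomials $\ell_\nu\in\Pi_{k-1}$ are bounded by $2^d$. The maps
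$$v_\nu(x)=\ell_\nu(x)^2(x-z_\nu)$$
lie in $\Pi_N^d$ and vanish on the whole grid. The Jacobian of $v_\nu$ is $I$ at $z_\nu$ and $0$ at the other grid points.

Since $k^d>dn$, the space $V$ contains a combination $\tilde v=\sum\alpha_\nu v_\nu$ with $\max_\nu|\alpha_\nu|=\alpha_\mu=1$ for some $\mu$. We have $\|\tilde v\|_\infty=O(N^d)$, so its second derivatives are $O(N^{d+4})$. Also $\operatorname{dist}(z_\mu,\partial D)\ge cN^{-2}$. The ball of radius $s=N^{-d-5}$ about $z_\mu$ therefore lies in $D$, and $|\tilde v(x)-(x-z_\mu)|\le s/2$ on it.

If $\|\varphi-\tilde v\|_\infty\le s/2$, then $x\mapsto x-\varphi(x)$ maps this ball into itself, and $\varphi$ has a zero by Brouwer's theorem. Take $v=N^{-d-1}\tilde v$. $\square$

**Proof of Theorem B.** The hard inputs will look like a tiny nonzero constant to the method, while an unobserved component creates a zero.

Take $N$ and $\tau$ from Lemma 4.2, and put $\Phi=n\psi(n^{1/d})$. Then $N^d\psi(N)=O(\Phi)$. Use the splitting (4.1). By Lemma 4.1 and (4.2), the event
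$$\|g\|_\infty\le\eta\tau/8 \tag{4.5}$$
has probability at least $e^{-C\Phi}$. Fix such a $g$.

The method now observes $dn$ adaptively chosen linear functionals of $p$. We orthonormalize them, replacing a functional that depends on the earlier ones by an arbitrary new one. Thus we may assume that the method observes adaptive coordinates $y_i=\langle p,u_i\rangle$ for $i\le dn$. Complete $u_1,\dots,u_{dn}$ to an orthonormal basis $u_1,\dots,u_m$, where $m=d(N+1)^d$. Let $V$ be the span of the $u_i$ with $i>dn$, let $\pi$ be the orthogonal projection onto $V$, and take $v\in V$ from Lemma 4.2. All these choices can be made measurably in $y_1,\dots,y_{dn}$.

Let $\mathbf e$ be the constant map $(1,0,\dots,0)$, and put
$$t=\frac{\tau}{8m(2N+1)^{d/2}},\qquad\kappa=(t/200)^m\ge e^{-C\Phi}.$$
By (2.1), a combination of the $u_i$ with coefficients at most $t$ in absolute value has supremum norm at most $\tau/8$. Consider the inequalities
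$$|y_i-\langle\tau\mathbf e+v,u_i\rangle|\le t.$$
Let $\mathcal A_1$ be the event that they hold for $i\le dn$, and $\mathcal A_2$ the event that they hold for $i>dn$. For $i\le dn$ we have $\langle v,u_i\rangle=0$, so the $i$-th target is determined by $y_1,\dots,y_{i-1}$. Hence (4.3) gives
$$\operatorname{Prob}(\mathcal A_1)\ge\kappa,\qquad\operatorname{Prob}(\mathcal A_2\mid y_1,\dots,y_{dn})\ge\kappa.$$
On $\mathcal A_1\cap\mathcal A_2$ we have $\|f/\eta-v\|_\infty\le2\tau$, and therefore $f\in F$.

Fix data $y_1,\dots,y_{dn}$ in $\mathcal A_1$. They determine the output $x$. The first component $\zeta=f_1(x)/\eta$ is conditionally normal, and its mean $\mu$ and standard deviation $\sigma$ satisfy
$$\big|\mu-\tau\big(1-(\pi\mathbf e)_1(x)\big)\big|\le\tau/4,\qquad\sigma\ge|(\pi\mathbf e)_1(x)|.$$
The second inequality holds because $\sigma$ is the norm of the functional $p\mapsto p_1(x)$ on $V$ and $\|\pi\mathbf e\|_2\le1$. If $\sigma\le1/4$, then $\mu\ge\tau/2$. So $\max\{|\mu|,\sigma\}\ge\tau/2$ in every case.

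By (4.4), the conditional probability of $|\zeta|\le\kappa\tau/4$ is at most $\kappa/2$. Thus, with conditional probability at least $\kappa/2$, both $\mathcal A_2$ and $|\zeta|>\kappa\tau/4$ hold. Integrating over $\mathcal A_1$ and (4.5), we obtain
$$P(\{f\in F:\ |f(S_n(f))|\ge e^{-C\Phi}\})\ge e^{-C\Phi}. \tag{4.6}$$
This proves the theorem in the residual sense.

By (3.2), the event $\|f'\|_\infty>\Phi$ has probability at most $Ce^{-c\Phi^2}$, which is negligible in (4.6). Outside this event $\Delta^{\rm ro}\ge\Delta^{\rm re}/\Phi$. This proves the theorem in the root sense. $\square$

For the rest of the section let $d=1$ and $\gamma=1$. A function with a sign change cannot look like a constant. We use instead a function which is close to a high odd power of $x$, with all zeros hidden near the origin.

Let $n$ be large, and put
$$k=n+3,\qquad h=4^{-k},\qquad\chi(x)=\max\{|x|,h\}^N,$$
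where $N$ is the odd number in $\{7k+3,7k+4\}$. As before, $\eta=e^{-2b\psi(N)}$.

**Lemma 4.3** *We have $P(|f|\le\eta\chi/4\text{ on }D)\ge\exp(-Cn^3)$.*

Proof: By Taylor's formula, the event contains the symmetric convex set
$$\mathcal C=\{f:\ \|f^{(N)}\|_\infty\le\eta/8,\ \ |f^{(\nu)}(0)|\le\eta h^N/24\ \text{ for }0\le\nu<N\}.$$
Put $M=\lceil n^{4/3}\rceil$. By (P1), with probability at least $1/2$ we have $\|f\|_\infty\le C$ and $E_i(f)\le e^{-ai/2}$ for all $i\ge M$. For such an $f$ let $f_M$ be its best approximation from $\Pi_M$. Telescoping and Markov's inequality give, for $\nu\le N$,
$$\|(f-f_M)^{(\nu)}\|_\infty\le\sum_{i\ge M}2(i+1)^{2N}e^{-ai/2}\le e^{-aM/4}\le\eta/32.$$
Here we used that $N\log M$ and $\log(1/\eta)$ are $o(M)$. In particular, $|f^{(\nu)}(0)|\le CM^{2N}$.

Divide the possible polynomials $f_M$ into sets of diameter at most $\eta M^{-2N}/16$ in the supremum norm. This takes $\exp(O(M^2))$ sets. Two functions $f$ whose approximations lie in the same set have $N$-th derivatives that differ by at most $\eta/8$.

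Next divide the range of each $f^{(\nu)}(0)$, $\nu<N$, into $\exp(O(n^2))$ intervals of length $\eta h^N/24$. Altogether we obtain $\exp(O(n^3))$ classes of functions, each contained in a translate of $\mathcal C$. Now use (4.2). $\square$

**Lemma 4.4** *To every sequence $x_1,\dots,x_k\in D$ one can assign polynomials $p_1,\dots,p_k\in\Pi_N$, where $p_i$ is a Borel function of $x_1,\dots,x_i$, such that*

i) *$\|p_i\|_\infty\le2$, and $p_i(x_\nu)=p_\nu(x_\nu)$ for $\nu\le i$,*

ii) *$|p_i(x_i)|\ge\chi(x_i)$, and $p_i(x_i)$ has the sign of $x_i$ if $|x_i|>h$.*

Proof: Let $I_0=[-h,h]$. Let $I_i$ be the closed leftmost quarter of $I_{i-1}$ if $x_i$ lies to the right of the midpoint of $I_{i-1}$, and the closed rightmost quarter otherwise. Let $z_i$ be the midpoint of $I_i$, and put $\lambda=h^2$. Then $\operatorname{dist}(x_i,I_i)\ge\lambda$, and $|x-z_i|\ge\lambda$ for $x\notin I_i$. Define
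$$s_i(x)=(8\lambda^{-3})^{i-1}(x-z_i)\prod_{\nu<i}(x-x_\nu)^2,$$
$$q_i=s_1+\dots+s_i,\qquad p_i(x)=x^N+h^{7k}q_i(x).$$
We have $\|q_i\|_\infty\le2k(32h^{-6})^{k-1}\le h^{-7k}$, and $s_i$ vanishes at $x_1,\dots,x_{i-1}$. This gives i).

Let $x=x_i$, and let $j\ge1$ be the least index with $x\notin I_j$. Then $j\le i$. The points $z_j,\dots,z_i$ lie in $I_j$, so no two of the numbers $s_j(x),\dots,s_i(x)$ have opposite signs. For $1\le\nu<j$ we have $x\in I_\nu$, and hence $|x-x_\nu|\ge\lambda$. It follows that $|s_j(x)|\ge\lambda$ and
$$\sum_{\nu<j}\frac{|s_\nu(x)|}{|s_j(x)|}\le\frac2\lambda\sum_{l\ge1}(\lambda/8)^l\le\frac12.$$
Thus $|q_i(x)|\ge h^2/2$.

If $|x|\le h$, then $|p_i(x)|\ge h^{7k+2}/2-h^N\ge h^N$. If $|x|>h$, then every nonzero term of $p_i(x)$ has the sign of $x$, so $|p_i(x)|\ge|x|^N$. This gives ii). $\square$

**Proof of the lower bound in Theorem C.** Given $S_n$, we also evaluate $f$ at $-1$, at $1$, and at the output. After replacing repeated knots by new ones, we have $k$ distinct adaptively chosen knots $x_1,\dots,x_k$, which include these points.

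Use the splitting (4.1). By Lemma 4.3 and (4.2), the event $|g|\le\eta\chi/4$ has probability at least $e^{-Cn^3}$. Fix such a $g$.

The evaluations at the knots are linearly independent on $\Pi_N$. Orthonormalize their representers in the given order to obtain $u_1,\dots,u_k$, and put $y_i=\langle p,u_i\rangle$. Then $x_i$, $u_i$, and the polynomial $p_i$ of Lemma 4.4 are determined by $y_1,\dots,y_{i-1}$. Put $t=h^N/(4k\sqrt{2N+1})$. By (4.3), the event
$$|y_i-\langle p_i,u_i\rangle|\le t,\qquad i=1,\dots,k,$$
has probability at least $(t/200)^k\ge e^{-Cn^3}$.

For $\nu\le i$, the polynomial $p_i-p_\nu$ vanishes at $x_1,\dots,x_\nu$, and so it is orthogonal to $u_\nu$. On the above event, therefore,
$$|p(x_i)-p_i(x_i)|=\Big|\sum_{\nu\le i}\big(y_\nu-\langle p_\nu,u_\nu\rangle\big)u_\nu(x_i)\Big|\le h^N/4.$$
Hence $|f(x_i)/\eta-p_i(x_i)|\le\chi(x_i)/2$ for every $i$. By Lemma 4.4 ii), this implies $f(-1)<0<f(1)$ and $|f(x_i)|\ge\eta h^N/2$ for every $i$. We conclude that
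$$P(\{f:\ f(-1)<0<f(1),\ |f(S_n(f))|\ge e^{-Cn^2}\})\ge e^{-Cn^3}.$$
This proves the bound in the residual sense. For the root sense, discard the event $\|f'\|_\infty>n^2$, whose probability is at most $Ce^{-cn^4}$ by (3.2). $\square$
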